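# A Sharp Residual Rate for a Halpern-Type Self-Adaptive Forward-Backward Scheme in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kankam et al. recently proved strong convergence, without a rate, of a self-adaptive forward-backward algorithm with Halpern anchoring. It minimizes a sum $F+G$ of convex functions, where $\nabla F$ is Lipschitz continuous and a minimizer exists. For summable step size increments and anchoring weights $\kappa_n=(p_1n+p_2)^{-p}$, $0<p\le1$, we prove that the residual and the distance between consecutive iterates are $O(\kappa_n\sqrt{\log n})$. The logarithm cannot be removed. With zero increments and any admissible values of the other parameters, we construct one infinite-dimensional problem, with $F$ quadratic, on which this order is attained infinitely often. Finally, we show that scaling the anchoring weight by the current step length gives the rate $O(\kappa_n)$, which is optimal whenever the anchor is not a minimizer.

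*2020 Mathematics Subject Classification.* 65K05, 90C25, 47J25.

*Key words and phrases.* self-adaptive technique, forward-backward algorithm, Halpern iteration, convergence rate, lower bound.

## 1. Introduction and Preliminaries

Regularized regression, signal recovery and the training of extreme learning machines all lead to the convex minimization problem

$$\min_{e\in\mathbb H}\ \Phi(e):=F(e)+G(e) \tag{1.1}$$

in a real Hilbert space $\mathbb H$. Throughout, $F$ is convex with $L$-Lipschitz gradient, $G$ is proper, lower semicontinuous and convex, and $\operatorname{argmin}\Phi\ne\emptyset$. For $\eta>0$, the solutions of (1.1) are the fixed points of

$$S_\eta(e)=\operatorname{prox}_{\eta G}(e-\eta\nabla F(e)).$$

The *residual* $\|e-S_\eta(e)\|$ is therefore a computable measure of accuracy.

In 1967, Halpern [5] introduced the iteration $e_{n+1}=\kappa_nu+(1-\kappa_n)S(e_n)$ for a nonexpansive map $S$. In 2017, Sabach and Shtern [11] obtained the residual rate $O(1/n)$ for suitable weights of order $1/n$, and in 2021 Lieder [9] found the tight bound in Hilbert spaces. Yoon and Ryu [16] proved the same rate for an anchored extragradient method with prescribed step sizes. See [3, 15] for recent developments, and [1] for rates under Hölder error bounds.

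In 2027, Kankam et al. [8, Algorithm 2.4] combined Halpern anchoring with a self-adaptive forward-backward step and a correction of projection and contraction type [7]. They proved strong convergence. Their correction is multiplied by a factor $\theta_n$ which depends on the iterate and need not converge, so rates for a fixed map or prescribed step sizes do not apply. For the weights considered here, summing the basic inequality of [8] gives only $O(\sqrt{\kappa_n})$, and only for the best iterate.

The experiment in [8, Tables 1–2] suggests more. There $\kappa_n=(8n+17)^{-0.91}$, and dividing the tolerance for $\|e_{n+1}-e_n\|^2$ by ten multiplies the iteration count by about $3.4$. This is close to $10^{1/1.82}\approx3.5$. We therefore ask: *are the residual and $\|e_{n+1}-e_n\|$ always $O(\kappa_n)$?* We show that this fails, by exactly the factor $\sqrt{\log n}$.

Three elementary facts will be needed.

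**Lemma 1.1.** (cf. [8, Lemma 2.2]) *Let $(\eta_n)$, $(\ell_n)$ and $(\delta_n)$ be nonnegative, with $\sum(\ell_n+\delta_n)<\infty$ and $\eta_{n+1}\le(1+\ell_n)\eta_n+\delta_n$. Then $(\eta_n)$ converges.*

**Lemma 1.2.** [14] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\gamma_n)a_n+\gamma_nq_n$, where $\gamma_n\in[0,1]$, $\sum\gamma_n=\infty$ and $\limsup q_n\le0$. Then $a_n\to0$.*

**Lemma 1.3.** *If $\pi\in\partial\Phi(z)$, then $\|e-S_\eta(e)\|\le(2+\eta L)\|e-z\|+\eta\|\pi\|$ for every $e\in\mathbb H$.*

*Proof.* Since $z=\operatorname{prox}_{\eta G}(z-\eta\nabla F(z)+\eta\pi)$, we have $\|z-S_\eta(z)\|\le\eta\|\pi\|$. Moreover, $S_\eta$ is $(1+\eta L)$-Lipschitz. □

**Highlights.** For summable increments and the power weights (2.2) below, we prove the following.

- The algorithm of [8] has last-iterate residual $O(\kappa_n\sqrt{\log n})$. No error bound or strong convexity is assumed (Theorem 2.4).
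- With zero increments, this order is attained along a subsequence on a single problem in $L_2[0,1]$ (Theorem 3.1).
- A change of the anchoring weight, which needs no further evaluation of $\nabla F$ or of the proximal map, gives $O(\kappa_n)$ (Theorem 2.6).

Several earlier ideas enter the proofs. The upper bound uses the relative error condition of Solodov and Svaiter [12] and is modelled on the regularizing estimate for subgradient flows [2]. Energies weighted by the time remaining to a horizon appear in [13], and Moreau envelopes with such a parameter in [4]. The example uses Rockafellar's construction [10] of a convex function from prescribed subgradients. Logarithmic losses are also known for the last iterate of subgradient methods [6, 17], where they concern function values.

Section 2 contains the two upper bounds, Section 3 constructs the example, and Section 4 concludes.

## 2. Main Theorem

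We assume that $(\ell_n)$ and $(\delta_n)$ are nonnegative with

$$\sum_{n=1}^\infty(\ell_n+\delta_n)<\infty, \tag{2.1}$$

and that

$$\kappa_n=(p_1n+p_2)^{-p},\qquad p_1>0,\quad p_1+p_2>1,\quad 0<p\le1. \tag{2.2}$$

This covers the weights used in [8] as well as $1/(n+1)$ and $2/(n+2)$. In this section, $C$ denotes constants that may depend on the problem and the run, but not on the indices.

**Algorithm 2.1.** (Kankam et al. [8, Algorithm 2.4])

**Initialization:** Choose $\mu\in(0,1)$, $\sigma\in(0,2)$, $\eta_1>0$ and $e_1,u\in\mathbb H$.

**Step 1.** Compute $d_n=S_{\eta_n}(e_n)$ and $r_n=e_n-d_n$. With $\omega_n=\mu(1+\ell_n)$, set

$$\eta_{n+1}=\min\left\{\frac{\omega_n\|r_n\|}{\|\nabla F(e_n)-\nabla F(d_n)\|},\ (1+\ell_n)\eta_n+\delta_n\right\},$$

omitting the first entry if its denominator is zero.

**Step 2.** Compute

$$E_n=r_n-\eta_n(\nabla F(e_n)-\nabla F(d_n)),\qquad \theta_n=\frac{(1-\omega_n)\|r_n\|^2}{\|E_n\|^2},$$

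$$e_{n+1}=\kappa_nu+(1-\kappa_n)(e_n-\sigma\theta_nE_n).$$

If $E_n=0$, we put $\theta_n=1-\omega_n$. We write

$$v_n=E_n/\eta_n,\qquad t_n=\sigma\theta_n\eta_n,\qquad \tilde e_n=e_n-t_nv_n .$$

The optimality condition for $d_n$ gives $v_n\in\partial\Phi(d_n)$. The next two lemmas remain valid when $(\kappa_n)$ is replaced by any sequence in $[0,1]$.

**Lemma 2.2.** *The sequence $(\eta_n)$ has a positive limit, and $(e_n)$ and $(\tilde e_n)$ are bounded. There are $n_1\in\mathbb N$, $\rho\in(0,1)$ and $\underline t,\bar t>0$ such that, for $n\ge n_1$,*

$$\underline t\le t_n\le\bar t,\qquad \|E_n\|\le2\|r_n\|,\qquad \|\tilde e_n-d_n\|\le\rho\|r_n\|. \tag{2.3}$$

*Proof.* We have $\eta_n\ge\min\{\eta_1,\mu/L\}$, so Lemma 1.1 gives the first claim. Choose $\beta\in(\mu,1)$ with $2(1-\beta)>\sigma(1-\mu)$. For large $n$, we have $\omega_n\le\beta$ and

$$\|E_n-r_n\|\le\frac{\omega_n\eta_n}{\eta_{n+1}}\|r_n\|\le\beta\|r_n\|.$$

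Hence $(1-\beta)/4\le\theta_n\le(1-\beta)^{-2}$, and

$$\|\tilde e_n-d_n\|^2=\|r_n-\sigma\theta_nE_n\|^2\le\Big(1-\sigma\theta_n\big[2(1-\beta)-\sigma(1-\mu)\big]\Big)\|r_n\|^2 .$$

This proves (2.3). For $e_*\in\operatorname{argmin}\Phi$ and $n\ge n_1$,

$$\|\tilde e_n-e_*\|^2-\|e_n-e_*\|^2=\|\tilde e_n-d_n\|^2-\|r_n\|^2-2t_n\langle v_n,d_n-e_*\rangle\le0 .$$

Thus $\|e_{n+1}-e_*\|\le\max\{\|u-e_*\|,\|e_n-e_*\|\}$, and both sequences are bounded. □

For $n\ge n_1$, we regard the anchoring as a force $h_n$, defined by

$$e_{n+1}=\tilde e_n+t_nh_n .$$

**Lemma 2.3.** *There is $C$ such that, for all $n_1\le k<N$ and all $h\in\mathbb H$,*

$$\|r_N\|^2\le C\left(\frac1{(N-k)^2}+\|h\|^2+\sum_{n=k}^{N-1}\frac{\|h_n-h\|^2}{N-n}\right). \tag{2.4}$$

*Proof.* Put $K=(1-\rho^2)^{-1}$, $\lambda=100K\bar t$, $T_n=\lambda+\sum_{i=n}^{N-1}t_i$ and $a_n=t_n/T_n$. Then $T_{n+1}=(1-a_n)T_n$, $T_n\ge\underline t(N-n)$, and

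$$Ka_n\le\frac1{100},\qquad K\sum_{n=k}^{N-1}a_n^2\le K\bar t\sum_{n=k}^{N-1}\Big(\frac1{T_{n+1}}-\frac1{T_n}\Big)\le\frac1{100}. \tag{2.5}$$

Let $\Phi_h=\Phi-\langle h,\cdot\rangle$ and fix $e_*\in\operatorname{argmin}\Phi$. We compare $(e_n)$ with a proximal sequence that is pulled towards it:

$$y_k=e_*,\qquad \xi_n=\frac{e_n-y_n}{T_n},\qquad y_{n+1}=\operatorname{prox}_{t_n\Phi_h}(y_n+2t_n\xi_n).$$

Define

$$\Psi_n=\max_{z\in\mathbb H}\left\{\frac{\Phi_h(y_n)-\Phi_h(z)}{T_n}-\frac{\|y_n-z\|^2}{2T_n^2}\right\}.$$

The maximum is attained at $z_n=\operatorname{prox}_{T_n\Phi_h}(y_n)$. Since $\pi_n=(y_n-z_n)/T_n$ belongs to $\partial\Phi_h(z_n)$, we have $\Psi_n\ge\frac12\|\pi_n\|^2$.

Fix $n$, write $a,t,\xi$ for $a_n,t_n,\xi_n$, and put

$$\pi=\pi_{n+1},\qquad \varphi=h_n-h,\qquad q=2\xi+\frac{y_n-y_{n+1}}t\in\partial\Phi_h(y_{n+1}),\qquad \zeta=q-2\xi-\pi .$$

Then $y_n-y_{n+1}=t(\zeta+\pi)$ and $y_n-z_{n+1}=T_n(\pi+a\zeta)$.

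We first estimate $\Psi_{n+1}$. Let $D=(\Phi_h(y_{n+1})-\Phi_h(z_{n+1}))/T_{n+1}$, so that $\Psi_{n+1}=D-\frac12\|\pi\|^2$. The subgradient inequality for $q$ gives

$$D\le\langle q,\pi\rangle,\qquad \Phi_h(y_n)-\Phi_h(y_{n+1})\ge t\langle q,\zeta+\pi\rangle .$$

Taking $z=z_{n+1}$ in the definition of $\Psi_n$, we obtain

$$\begin{aligned}\Psi_n&\ge(1-a)D+a\langle q,\zeta+\pi\rangle-\tfrac12\|\pi+a\zeta\|^2\\ &\ge\Psi_{n+1}+a\langle\zeta+2\xi,\zeta\rangle-\tfrac{a^2}2\|\zeta\|^2 .\end{aligned}$$

By Young's inequality,

$$\Psi_{n+1}\le\Psi_n-\big(\tfrac13-\tfrac a2\big)a\|\zeta\|^2+\tfrac32a\|\xi\|^2. \tag{2.6}$$

Next, we estimate $\xi_{n+1}$. Put $U=e_{n+1}-y_{n+1}$, $W=e_{n+1}-d_n$ and $Z=t(v_n-h-q)$. Then

$$U+Z=T_n\big((1-2a)\xi+a\varphi\big),\qquad W+Z=r_n+t(\varphi-q).$$

Monotonicity of $\partial\Phi_h$ gives $\langle Z,U-W\rangle\ge0$, that is,

$$\|U\|^2\le\|U+Z\|^2+\|W\|^2-\|W+Z\|^2 .$$

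Let $B=\|q\|+2\|\varphi\|+\|h\|$. By (2.3),

$$\|W\|\le\rho\|r_n\|+t\|h_n\|\le\rho\|W+Z\|+tB.$$

The Cauchy–Schwarz inequality now yields $\|W\|^2\le\|W+Z\|^2+Kt^2B^2$. Hence

$$(1-a)^2\|\xi_{n+1}\|^2\le\big(1+\tfrac a4\big)(1-2a)^2\|\xi\|^2+(4a+a^2)\|\varphi\|^2+Ka^2B^2 .$$

Since $q=\zeta+2\xi+\pi$, we have $B^2\le11\Sigma$, where $\Sigma=\|\zeta\|^2+\|\xi\|^2+\|\pi\|^2+\|\varphi\|^2+\|h\|^2$. Using $1-2a\le(1-a)^2$ and $a\le1/100$, we get

$$\|\xi_{n+1}\|^2\le\big(1-\tfrac74a+a^2\big)\|\xi\|^2+4.1\,a\|\varphi\|^2+12Ka^2\Sigma. \tag{2.7}$$

Set $\mathcal L_n=\Psi_n+\|\xi_n\|^2+\frac12\|h\|^2$ and add (2.6) and (2.7). As $12Ka\le0.12$, the resulting bound on $\mathcal L_{n+1}-\mathcal L_n$ has negative coefficients of $\|\zeta\|^2$ and $\|\xi\|^2$. Also $\|\pi\|^2+\|h\|^2\le2\mathcal L_{n+1}$. Therefore

$$(1-24Ka_n^2)\mathcal L_{n+1}\le\mathcal L_n+5a_n\|h_n-h\|^2 .$$

By (2.5), $\prod_n(1-24Ka_n^2)\ge\frac12$. Since $-h\in\partial\Phi_h(e_*)$, we have $\Psi_k\le\frac12\|h\|^2$. It follows that

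$$\mathcal L_N\le\frac{2\|e_k-e_*\|^2}{T_k^2}+2\|h\|^2+10\sum_{n=k}^{N-1}a_n\|h_n-h\|^2 .$$

Finally, $\pi_N+h\in\partial\Phi(z_N)$ and $\|e_N-z_N\|\le\lambda(\|\xi_N\|+\|\pi_N\|)$. Lemma 1.3 gives $\|r_N\|^2\le C\mathcal L_N$, and (2.4) follows. □

**Theorem 2.4.** *Under (2.1) and (2.2), every run of Algorithm 2.1 satisfies*

$$\|e_n-d_n\|+\|e_{n+1}-e_n\|+\operatorname{dist}(0,\partial\Phi(d_n))=O\big(\kappa_n\sqrt{\log n}\big).$$

*Proof.* Here $h_n=\kappa_n(u-\tilde e_n)/t_n$, so $\|h_n\|\le C\kappa_n$. Apply (2.4) with $h=0$ and $k=\lceil N/2\rceil$. Since $1/N\le C\kappa_N$ and $\kappa_k\le C\kappa_N$, we get $\|r_N\|^2\le C\kappa_N^2\log N$. The other two terms are at most $C(\|r_n\|+\kappa_n)$ by (2.3). □

In particular, the stopping test $\|e_{n+1}-e_n\|^2\le\varepsilon$ of [8] holds at every index beyond $O\big((\varepsilon^{-1}\log\varepsilon^{-1})^{1/(2p)}\big)$.

By (2.4), the logarithm comes from the oscillation of $h_n$, which contains the factor $1/t_n$. We now cancel that factor.

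**Algorithm 2.5.** (Matched anchoring) In Step 2 of Algorithm 2.1, replace $\kappa_n$ by

$$\hat\kappa_n=\frac{\kappa_n|t_n|}{1+\kappa_n|t_n|},\qquad t_n=\sigma\theta_n\eta_n .$$

**Theorem 2.6.** *Under (2.1) and (2.2), every run of Algorithm 2.5 converges strongly to the projection $\bar e$ of $u$ onto $\operatorname{argmin}\Phi$, and*

$$\|e_n-d_n\|+\|e_{n+1}-e_n\|+\operatorname{dist}(0,\partial\Phi(d_n))=O(\kappa_n).$$

*If $u\notin\operatorname{argmin}\Phi$, then $\|e_n-d_n\|$ is not $o(\kappa_n)$.*

*Proof.* Now $h_n=\kappa_n(u-e_{n+1})$ for $n\ge n_1$. Put $\Omega_N=1+\max_{n\le N}\|r_n\|/\kappa_n$. For large $N$, take

$$k=N-\lfloor\min\{N/2,1/\kappa_N\}\rfloor,\qquad h=\kappa_N(u-e_N).$$

For $k\le n<N$, we have $\|e_{n+1}-e_n\|\le C\Omega_N\kappa_N$ and $|\kappa_n-\kappa_N|\le C\kappa_N^2(N-n)$. Since $(e_n)$ is bounded,

$$\|h_n-h\|\le C\kappa_N\min\{1,\Omega_N\kappa_N(N-n)\}.$$

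Thus (2.4) gives

$$\frac{\|r_N\|^2}{\kappa_N^2}\le C+C\sum_{1\le j\le1/\kappa_N}\frac{\min\{1,\Omega_N\kappa_Nj\}^2}{j}\le C(1+\log\Omega_N).$$

As $(\Omega_N)$ is nondecreasing, $(\Omega_N-1)^2\le C(1+\log\Omega_N)$. So $(\Omega_N)$ is bounded, and the rates follow from (2.3).

Since $r_n\to0$ and $v_n\to0$, every weak cluster point of $(e_n)$ is a minimizer. Hence $\limsup\langle u-\bar e,e_n-\bar e\rangle\le0$. The proof of Lemma 2.2 gives, for $n\ge n_1$,

$$\|e_{n+1}-\bar e\|^2\le(1-\hat\kappa_n)\|e_n-\bar e\|^2+2\hat\kappa_n\langle u-\bar e,e_{n+1}-\bar e\rangle .$$

For these $n$, the weights $\hat\kappa_n$ and $\kappa_n$ are comparable, so $e_n\to\bar e$ by Lemma 1.2.

If $\|r_n\|=o(\kappa_n)$, then $\|e_{n+1}-u\|\le(1-\hat\kappa_n)\|e_n-u\|+o(\hat\kappa_n)$. Lemma 1.2 then gives $e_n\to u$, so $u=\bar e$. □

## 3. Example in Infinite Dimensional Space

**Theorem 3.1.** *Let $\mathbb H$ be separable and infinite-dimensional. Let $\mu\in(0,1)$, $\sigma\in(0,2)$, $\eta_1>0$ and $\ell_n=\delta_n=0$, and let $(\kappa_n)$ satisfy (2.2). There exist a convex quadratic $F$ with $L=1/\eta_1$, a convex Lipschitz function $G$ with $\operatorname{argmin}(F+G)\neq\emptyset$, and a point $u=e_1$ for which Algorithm 2.1 has $\eta_n\equiv\eta_1$ and*

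$$\limsup_{n\to\infty}\frac{\min\{\|e_n-d_n\|,\ \|e_{n+1}-e_n\|\}}{\kappa_n\sqrt{\log n}}>0 .$$

We first show how $G$ can steer $\theta_n$. We then construct a curve of subgradients whose squared norm grows by a fixed amount in each oscillation of $\theta_n$. Finally, we make the algorithm follow this curve on geometrically shrinking time scales.

### 3.1. Steering the step length

Let $Y=\mathbb R\times L_2(\mathbb R)\times L_2(\mathbb R)$ and $X=\mathbb R\oplus Y_1\oplus Y_2\oplus\cdots$, where each $Y_j$ is a copy of $Y$. We may take $\mathbb H=X\times X$. All these spaces are ordered componentwise.

Let $\mathbf w=(1,0,0,\dots)\in X$. For $d=(x,z)\in\mathbb H$, write $s(d)=\langle x,\mathbf w\rangle$ and $s'(d)=\langle z,\mathbf w\rangle$. For a real number $b$, write $[b]=(b\mathbf w,0)$. Put

$$\eta=\eta_1,\qquad t_*=\sigma(1-\mu)\eta,\qquad F(x,z)=\frac{\|z\|^2}{2\eta},\qquad u=e_1=[1],$$

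and consider the convex cone $\mathcal K=\{(v,c)\in\mathbb H:0\le c\le\mu v\}$.

Suppose that $\eta_n=\eta$, $e_n=(x_n,0)$, and that $V_n=(v_n,c_n)\in\mathcal K\setminus\{0\}$ satisfies $V_n\in\partial G(e_n-\eta V_n)$. Then

$$d_n=e_n-\eta V_n,\qquad \nabla F(e_n)-\nabla F(d_n)=(0,c_n),\qquad E_n=\eta(v_n,0).$$

Since $\|c_n\|\le\mu\|V_n\|$, the rule gives $\eta_{n+1}=\eta$. Moreover, $e_{n+1}=(x_{n+1},0)$ with

$$x_{n+1}=\kappa_n\mathbf w+(1-\kappa_n)(x_n-t_nv_n),\qquad t_n=t_*\Big(1+\frac{\|c_n\|^2}{\|v_n\|^2}\Big)\in[t_*,2t_*]. \tag{3.1}$$

Thus $c_n$ changes the step length without changing the direction.

Call an affine function $A$ *admissible* if $\nabla A\in\mathcal K$, its slope $\alpha_A=s(\nabla A)$ is positive, and $\nabla A$ involves only finitely many of the spaces $Y_j$. If $G$ is a finite maximum of admissible functions, its subgradients are convex combinations of the active gradients. Hence (3.1) holds at every step.

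Write $s_n=s(e_n)$. Along any sequence obeying (3.1) with $V_n\in\mathcal K$, induction gives $x_n\le s_n\mathbf w$ and $s(d_n)\le s_n\le1$. So $d_n\le[s(d_n)]$, and

$$A(d_n)\le A([s(d_n)])\quad\text{for every admissible }A. \tag{3.2}$$

### 3.2. A curve of subgradients

For real $\Delta$, write $|\Delta|_1=\min\{|\Delta|,1\}$.

**Lemma 3.2.** *Let $\nu_0\in(0,1)$. For every sufficiently small $a>0$ there is $C$ with the following property. For each $f_0\in(0,1-\nu_0]$ there are $C$-Lipschitz maps $f:[0,\infty)\to\mathbb R$ and $g=(\alpha,y):[0,\infty)\to\mathbb R\oplus Y$, with $g\ge0$, such that:*

1. *$g(0)=\mathbf w$, $f=f_0$ on $[0,1]$, and $|f-f_0|\le a$;*
2. *$\frac25\le\alpha\le1$ and $\alpha-f\ge\nu_0/4$ everywhere, and $\alpha\le1-\nu_0/2$ on $[1,\infty)$;*
3. *$\tau/C\le\|g(\tau)\|^2\le C(1+\tau)$;*
4. *$\langle g(\tau')-g(\tau),f(\tau)\mathbf w-g(\tau)\rangle\ge\frac{a^2}8|\tau'-\tau|_1$ whenever $\tau<\tau'$.*

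*Proof.* Put $\nu=(1-f_0)/2\in[\nu_0/2,1/2]$ and let $a\le\min\{1/20,\nu_0/12\}$. For $\tau=1+\vartheta\ge1$, define

$$\alpha=f_0+\nu-a(1-\cos\vartheta),\qquad f=f_0-a\sin\vartheta,$$

$$\psi=\sqrt a\,\Big(1+2\nu(1-\cos\vartheta)-a(1-\cos\vartheta)^2-\tfrac a2\sin2\vartheta\Big)^{1/2}.$$

Differentiation gives $\psi\dot\psi+\dot\alpha(\alpha-f)=-a^2/2$. The radicand is at least $3/4$, so $\psi$ and $\ddot\psi$ are $O(\sqrt a)$. Also $\ddot\alpha$ and the oscillation of $\alpha$ are $O(a)$.

Let $\Delta=\tau'-\tau>0$. We use Taylor's formula when $\Delta\le1$, and boundedness when $\Delta>1$. This gives an absolute constant $\Gamma$ such that

$$(\psi(\tau')-\psi(\tau))\psi(\tau)+(\alpha(\tau')-\alpha(\tau))(\alpha(\tau)-f(\tau))\le-\tfrac{a^2}2|\Delta|_1+\Gamma a|\Delta|_1^2. \tag{3.3}$$

Let $\Xi(\vartheta)\in L_2(\mathbb R)$ be the function $x\mapsto\exp(-2(x-\vartheta)^2)$, normalized to have norm one. Then $\langle\Xi(\vartheta),\Xi(\vartheta')\rangle=\exp(-(\vartheta-\vartheta')^2)$, so $\Xi$ is Lipschitz. Put

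$$y(\tau)=\Big(\psi,\ \sqrt{2\Gamma a}\,\Xi(\vartheta),\ \frac a2\int_0^\vartheta\Xi\Big).$$

The second component contributes

$$2\Gamma a\big(\exp(-\Delta^2)-1\big)\le-\Gamma a|\Delta|_1^2$$

to $\langle y(\tau')-y(\tau),y(\tau)\rangle$. The third contributes at most

$$\frac{a^2}4\int_0^\Delta\!\!\int_0^\infty\exp(-(x+x')^2)\,dx'\,dx\le\frac{a^2}4|\Delta|_1 .$$

Together with (3.3), this proves (4) for $\tau\ge1$, with constant $a^2/4$. The squared norm of the third component is comparable to $\vartheta$ for $\vartheta\ge1$, while the other components are bounded.

On $[0,1]$, put $f=f_0$ and $g(\tau)=(1-\tau)\mathbf w+\tau g(1)$. Properties (1)–(3) now follow from the formulas.

Since $\|y(1)\|^2=(1+2\Gamma)a$, we may assume that $\nu^2-\|y(1)\|^2\ge a^2/4$. For $\tau<\tau'\le1$, the inner product in (4) equals

$$(\tau'-\tau)\big[\nu(\alpha(\tau)-f_0)-\tau\|y(1)\|^2\big]\ge\tfrac{a^2}4(\tau'-\tau).$$

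For $\tau<1<\tau'$, split $g(\tau')-g(\tau)$ at $g(1)$. We have $\alpha(\tau')\le\alpha(1)$ and

$$f_0\mathbf w-g(\tau)=\tau(f_0\mathbf w-g(1))-(1-\tau)(1-f_0)\mathbf w .$$

The two cases already proved therefore give the lower bound

$$\tfrac{a^2}4\big(1-\tau+\tau|\tau'-1|_1\big)\ge\tfrac{a^2}8|\tau'-\tau|_1 .\qquad□$$

### 3.3. Following the curve

Put $\chi=(1+\mu^2/4)^{-1/2}\in(0.89,1)$ and $M=\max\{2t_*,\,2\eta/(1-\chi)\}$. We say that a finite family $\mathcal A$ of admissible functions *ends above* $b$ if $A([b+M\alpha_A])\le0$ for all $A\in\mathcal A$. From now on, positive constants $c,C$ depend only on $\mu,\sigma,\eta$ and $(\kappa_n)$.

**Lemma 3.3.** *Let $-1\le b-5\gamma<b\le0$, and let $\mathcal A$, possibly empty, end above $b$. For all small $\varepsilon>0$ there are a family $\mathcal B$ ending above $b-5\gamma$ and an index $N$ such that the run for $G=\max(\mathcal A\cup\mathcal B)$ satisfies*

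$$G(d_n)>0\quad(n\le N),\qquad \|v_N\|\ge c\,\kappa_N\sqrt{\log N}.$$

*As $\varepsilon\to0$, we have $N\to\infty$ and $\max_{A\in\mathcal B}\|\nabla A\|\to0$.*

*Proof.* **Step 1: reaching the start of the curve.** Let $\varepsilon<\alpha_A$ for all $A\in\mathcal A$. Put $s_*=b-\gamma$ and

$$P(d)=\varepsilon\gamma+\varepsilon(s(d)-s_*),\qquad Q(d)=\varepsilon\gamma+\chi\varepsilon\big(s(d)-s_*+\tfrac\mu2s'(d)\big).$$

Run the algorithm with $G'=\max(\mathcal A\cup\{P,Q\})$. If $A\in\mathcal A$ and $s(d_n)\le b+M\alpha_A$, then (3.2) gives

$$A(d_n)\le\varepsilon(s(d_n)-b-M\alpha_A)<P(d_n),$$

so $A$ is not active. By considering the active function of largest slope, we see that each step is of one of two types.

- **Type I.** A member of $\mathcal A$ is active at $d_n$. Then $s(d_n)>b$ and $s_{n+1}>b$.
- **Type II.** No member of $\mathcal A$ is active. Then $s(d_n)\ge s_n-M\varepsilon$ and $s_{n+1}\ge s_n-M\varepsilon$.

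At a step of type II, the sign of $(P-Q)(d_n)$ shows that $V_n=\nabla P$ if $s_n\ge s_*+M\varepsilon$, and that $V_n=\nabla Q$ if $s_n\le s_*-M\varepsilon$.

All slopes are at least $\chi\varepsilon$. Hence, as long as $s_n\ge-1$,

$$s_{n+1}-s_n\le2\kappa_n-(1-\kappa_1)t_*\chi\varepsilon. \tag{3.4}$$

So there is a first index $m$ with $s_m\le s_*-M\varepsilon$. It satisfies $s_m\ge s_*-2M\varepsilon$ and $V_m=\nabla Q$.

Let $m'<m$ be the first index with $s_{m'+1}<s_*+M\varepsilon$. This step is of type II, so $V_{m'}=\nabla P$ and $s_{m'}=s_*+O(\varepsilon)$. Since $s_{m'+1}<s_{m'}$, (3.1) gives $\kappa_{m'}(1-s_{m'})<t_*\varepsilon$. Thus

$$\kappa_m(1-s_*)\le(1+o(1))\,t_*\varepsilon,$$

and in particular $m\to\infty$. On the other hand, summing (3.4) over $m/2\le n<m$ gives $\varepsilon\le C(\kappa_m+1/m)\le C\kappa_m$. Therefore

$$f_0:=\frac{\chi\kappa_m(1-s_*)}{t_*\varepsilon}\in[\nu_0,1-\nu_0], \tag{3.5}$$

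where $\nu_0>0$ depends only on $\mu,\sigma,\eta$ and $(\kappa_n)$.

**Step 2: prescribing the next iterates.** Apply Lemma 3.2 in a space $Y_j$ not involved in $\mathcal A$. Define $\varrho(\tau)>0$ by

$$(1+\varrho(\tau)^2)f(\tau)=(1+\mu^2/4)f_0 .$$

Fix $a$, depending only on $\mu$ and $\nu_0$, so small that $\mu/4\le\varrho\le\mu/(2-\nu_0)$. Then $\varrho$ is $C$-Lipschitz and equals $\mu/2$ on $[0,1]$. Also $\varrho\alpha\le\mu/2$ everywhere.

Let $J=\log(1/\varepsilon)$, $T=\lceil\varepsilon^{-1/2}\rceil$ and $N=m+T-\lceil\sqrt T\rceil$. With a constant $\Lambda\ge1$ to be chosen, set, for $m\le n\le N$,

$$\tau_n=\frac1\Lambda\log\frac T{T-(n-m)},\qquad v_n=\chi\varepsilon g_n,\qquad V_n=(v_n,\varrho_nv_n)\in\mathcal K .$$

Here $g_n,f_n,\alpha_n,\varrho_n$ denote values at $\tau_n$. This agrees with $V_m=\nabla Q$. Starting from $x_m$, define $x_n$ by (3.1), and put $d_n=(x_n,0)-\eta V_n$.

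Let $\Pi$ be the orthogonal projection onto $\mathbb R\oplus Y_j$, applied in each copy of $X$. We have $\|g_n\|\le C\sqrt J$, $\kappa_n\le C\varepsilon$ and $m\ge c/\varepsilon$. Hence

$$\|\Pi x_n-s_*\mathbf w\|\le C\sqrt{\varepsilon J},\qquad \kappa_n/\kappa_m=1+O(\sqrt\varepsilon),$$

$$\|V_k-V_n\|\le C\varepsilon\sqrt J\,|\tau_k-\tau_n|_1,\qquad \tau_{n+1}-\tau_n\le\varepsilon^{1/4}.$$

The choice of $\varrho$ ensures that $\chi\varepsilon t_nf_n=\kappa_m(1-s_*)$. So (3.1) yields

$$\Pi(d_{n+1}-d_n)=\chi\varepsilon t_n\,(f_n\mathbf w-g_n,\,0)+O(\varepsilon^{5/4}\sqrt J). \tag{3.6}$$

Consequently, for $m\le k\le N$ and $m\le n<N$,

$$\langle V_k-V_n,d_{n+1}-d_n\rangle=(\chi\varepsilon)^2t_n\Big[\langle g_k-g_n,f_n\mathbf w-g_n\rangle+O(\varepsilon^{1/4}J)\,|\tau_k-\tau_n|_1\Big].$$

For small $\varepsilon$, Lemma 3.2(4) gives

$$\langle V_k-V_n,d_{n+1}-d_n\rangle\ge0\qquad(k>n). \tag{3.7}$$

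For $k\le n$, put $\Delta=\tau_n-\tau_k$. We combine Lemma 3.2(4) at $\tau_k$ with the Lipschitz continuity of $f$ and $g$, and with $|\Delta|_1\ge\Delta-\Delta^2$. This gives

$$\langle V_n-V_k,d_{n+1}-d_n\rangle\ge\varepsilon^2(c'\Delta-C'\Delta^2),$$

where $c',C'>0$ do not depend on $\Lambda$. Choose $\Lambda=\max\{1,4C'/c'\}$.

Let $R=T-(k-m)\ge\sqrt T$. As $n$ increases from $k$, the value $\Delta$ runs through an initial part of the list $\Lambda^{-1}\log(R/i)$, $i=R,R-1,\dots,1$. Along this list, $c'\Delta-C'\Delta^2$ changes sign at most once, from nonnegative to negative. Its total is nonnegative, because for large $R$

$$\sum_{i=1}^R\log\frac Ri\ge\frac R2,\qquad \sum_{i=1}^R\log^2\frac Ri\le2R .$$

Hence all its partial sums are nonnegative, and

$$\sum_{i=k}^{n-1}\langle V_i-V_k,d_{i+1}-d_i\rangle\ge0\qquad(m\le k<n\le N). \tag{3.8}$$

**Step 3: realizing the iterates.** Put $A_m=Q$. Let $A_{n+1}$ be the affine function with gradient $V_{n+1}$ that agrees with $A_n$ at $d_{n+1}$. Set

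$$\mathcal B=\{P,A_m,\dots,A_N\},\qquad G=\max(\mathcal A\cup\mathcal B).$$

We claim that $V_n\in\partial G(d_n)$ for every $n\le N$.

First let $m\le n\le N$. For $k<n$, the difference $A_n(d_n)-A_k(d_n)$ is the sum in (3.8). For $k>n$, it is $\sum_{i=n}^{k-1}\langle V_k-V_i,d_{i+1}-d_i\rangle$, which is nonnegative by (3.7). Thus

$$A_k(d_n)\le A_n(d_n)\qquad(m\le k,n\le N). \tag{3.9}$$

By (3.6) and $\alpha-f\ge\nu_0/4$, the sequence $(P-Q)(d_n)$ decreases. It is nonpositive at $n=m$, so $P(d_n)\le Q(d_n)\le A_n(d_n)$. Moreover, $s(d_n)=s_*+o(1)$. Hence $P(d_n)>0$, while (3.2) shows that the members of $\mathcal A$ are nonpositive at $d_n$. So $A_n$ is active, and $V_n\in\partial G(d_n)$.

Now let $n<m$. The coefficients of $s$ and $s'$ in $A_k-Q$ are $\chi\varepsilon(\alpha_k-1)$ and $\chi\varepsilon(\varrho_k\alpha_k-\mu/2)$, and both are nonpositive. Also $(A_k-Q)(d_m)\le0$ by (3.9). Therefore, for every $d$ with no component in either copy of $Y_j$,

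$$s(d)\ge s(d_m),\quad s'(d)\ge s'(d_m)\quad\Longrightarrow\quad A_k(d)\le Q(d). \tag{3.10}$$

If step $n$ is of type I, then (3.2) and (3.10) give

$$A_k(d_n)\le A_k([s(d_n)])\le Q([s(d_n)])\le P(d_n).$$

If it is of type II, then $V_n$ is a convex combination of $\nabla P$ and $\nabla Q$, so $s'(d_n)\ge s'(d_m)$. The points $d_n,d_m$ are the images of $e_n,e_m$ under $\operatorname{prox}_{\eta\max\{P,Q\}}$, which acts as a monotone map on the coordinates $(s,s')$. Since $s_n>s_m$ and $s'(e_n)=s'(e_m)=0$, we get $s(d_n)\ge s(d_m)$. So (3.10) applies to $d_n$.

In both cases $G(d_n)=G'(d_n)$. As $G\ge G'$, we obtain $V_n\in\partial G'(d_n)\subset\partial G(d_n)$. This proves the claim, so the constructed points form the run for $G$ up to index $N$.

For all $n\le N$ we have $s(d_n)\ge s_*-o(1)$, whence $G(d_n)\ge P(d_n)>0$. By (3.10), each member of $\mathcal B$ is at most $\varepsilon\gamma$ at $[s_*]$. Its slope lies in $[\varepsilon/3,\varepsilon]$, so it is nonpositive at $[b-4\gamma]$. Thus $\mathcal B$ ends above $b-5\gamma$ once $M\varepsilon\le\gamma$. Its gradients have norm $O(\varepsilon\sqrt J)$.

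Finally, $\tau_N\ge cJ$, so $\|v_N\|\ge c\varepsilon\sqrt J$ by Lemma 3.2(3). By (3.5), $\varepsilon$ is comparable to $\kappa_m$, and hence to $\kappa_N$. It follows that $J$ is comparable to $\log N$. □

*Proof of Theorem 3.1.* Start with $b_0=0$ and the empty family. Apply Lemma 3.3 repeatedly, with $\gamma_i=2^{-i}/5$ and $b_i=b_{i-1}-5\gamma_i>-1$, adding the new functions to the family each time. Let $G_i$ be the maximum and $N_i$ the index obtained at stage $i$.

All functions constructed are nonpositive at $[-1]$, and the new gradients tend to zero with $\varepsilon$. Since $G_{i-1}(d_n)>0$ for $n\le N_{i-1}$, we can choose $\varepsilon$ so that the new functions lie below $G_{i-1}$ at these finitely many points. We also require that their gradients have norm at most one and that $N_i>N_{i-1}$.

Let $G=\max\{0,\sup_iG_i\}$. This function is convex and $1$-Lipschitz, and $[-1]$ minimizes $F+G$. For $n\le N_i$ we have $G(d_n)=G_i(d_n)$, and therefore $\partial G_i(d_n)\subset\partial G(d_n)$. So the runs for $G$ and $G_i$ agree through step $N_i$. In particular, $\eta_n\equiv\eta_1$. At $N=N_i$, by (3.1) and the boundedness of $(e_n)$,

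$$\|e_N-d_N\|\ge\eta\|v_N\|,\qquad \|e_{N+1}-e_N\|\ge(1-\kappa_N)t_*\|v_N\|-O(\kappa_N).$$

The constant $c$ in Lemma 3.3 does not depend on $i$, and the theorem follows. □

## 4. Conclusion

For power weights and summable increments, the anchored algorithm of [8] has residual $O(\kappa_n\sqrt{\log n})$, and no smaller order holds under these hypotheses. The loss arises because the step length $\sigma\theta_n\eta_n$ can oscillate while the anchoring weight does not follow it. Matching the two gives the optimal order $O(\kappa_n)$.

The lower bound uses infinitely many dimensions, zero increments and the step size $1/L$, which the adaptive rule accepts throughout the run. We have not determined whether the logarithm is needed in a fixed finite dimension, for prescribed positive increments, or when $\eta_n\le\mu/L$.
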